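\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\DIS}{\mathrm{DIS}}

\title{A square-root law for learning under nasty noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under {\em nasty noise}, an adversary inspects the training set and replaces an $\eta$ fraction of it. The best error that a Boolean hypothesis can guarantee is then $2\eta$. Bshouty, Eiron and Kushilevitz showed that reaching error $2\eta+\Delta$ takes $\Omega(\eta/\Delta^2+d/\Delta)$ examples for every class of VC dimension $d$, while their upper bound multiplies $1/\Delta^2$ by $d$. Under the weaker malicious noise, the corresponding lower bound is attained by the class of all subsets of $d$ points.

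We show that under nasty noise no class of large dimension attains it, and we find the bound that replaces it. Every class needs $\Omega(\sqrt d\,\eta/\Delta^2+d/\Delta)$ examples. Up to logarithmic factors, this many suffice for all subsets of $d$ points and for monotone classifiers on any poset of width $d$. We also obtain nearly matching bounds for unions of intervals on a finite line and for products of any class of bounded VC dimension. For products, the star number decides whether the leading term grows with the number of factors or with its square root. Our learner computes the per-point certificates of robustly-reliable learning, and flips each prediction with a probability that decreases with its certificate.
\end{abstract}

\section{Introduction}
{\bf Overview:}
A learner whose data has been poisoned cannot drive its error to zero, so it is natural to ask how much data it needs to come close to the best error possible. For {\em malicious noise}, where the adversary can in effect only add examples, \citet{cesa1999} proved a lower bound of order $\eta/\Delta^2+d/\Delta$ for every class of VC dimension $d$. Here $\eta$ is the noise rate and $\Delta\le\eta$ is the distance from the limit. They matched it, up to logarithms, for all subsets of $d$ points and for unions of $d$ intervals. In particular, the term that dominates as $\Delta\to0$ need not depend on the dimension.

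For {\em nasty noise}, where the adversary also chooses which examples to remove, \citet{bshouty2002} proved that the limit is $2\eta$ and established the same lower bound. Their upper bound is $O(d/\Delta^2)$, which standard arguments sharpen to $\tilde O(d\eta/\Delta^2)$. This leaves a gap of a factor $d$, even for the class of all subsets of $d$ points. Is the lower bound attained, as it is for malicious noise? If it is not, what is the best lower bound that holds for every class? We answer both questions, the second up to logarithmic factors.

Our tool comes from a different problem. To defend against attacks on a chosen test point, \citet{balcan2022} attach to each point $x$ the largest corruption budget under which all hypotheses with that few training mistakes agree on $x$. Their {\em robustly-reliable} learner reports this number as a certificate. We use it as a lower bound on what the adversary has spent. A wrong prediction with a strong certificate has cost the adversary part of its budget. A prediction with a weak certificate is one that we can afford to flip with a small probability.

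\smallskip
\noindent{\bf Our Results:}
The following statements concern Boolean hypotheses, error $2\eta+\Delta$, constant confidence, and $\eta$ and $\Delta/\eta$ below an absolute constant.
\begin{itemize}[leftmargin=*]\itemsep 0pt
\item We give a learner for any class whose domain splits into $p$ cells, on each of which the class has VC dimension at most $v$ and star number at most $s$. It uses $O(v\sqrt{ps}\,\eta\ln(1/\eta)/\Delta^2)+\tilde O(psv/\Delta)$ examples (Theorem~\ref{thm:ub}).
\item We prove that {\em every} class of VC dimension $d$ needs $\Omega(\sqrt d\,\eta/\Delta^2+d/\Delta)$ examples (Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}). This improves the bound of \citet{bshouty2002} by a factor of order $\sqrt d$ whenever $\Delta\le\eta/d$.
\item We show that the two bounds meet (Theorem~\ref{thm:tight}). For all subsets of $d$ points, and for monotone classifiers on a poset of width $d$, the sample complexity is
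$$\tilde\Theta\Big(\frac{\sqrt d\,\eta}{\Delta^2}+\frac d\Delta\Big).$$
For fixed $\eta$ the leading term is tight up to a constant. For unions of $d$ intervals on $N$ points, $\sqrt d$ is replaced in the leading term by $\min\{d,\sqrt N\}$. For the $p$-fold product of a class of bounded VC dimension and star number $s$, it is replaced by $\min\{p,\sqrt{ps}\}$.
\end{itemize}

The square root arises as follows. Given $n$ examples, the adversary deletes $k$ frequent points that happen to be under-represented. Their true mass exceeds what it pays by about $\sqrt{k\eta/n}$. It then disguises each of them as a rare point with the wrong label, among $d$ points that really are rare. The disguises are affordable if a rare point has mass about $\Delta/k$. The learner can then afford to flip about $k$ rare points at random, and it is likely to hit a disguised one only if $k^2\gtrsim d$. So the attack works up to $k\approx\sqrt d$.

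\subsection*{Related Work}
\noindent{\bf Malicious and nasty noise.}
Malicious noise is due to \citet{valiant1985}, and its error limit to \citet{kearns1993}. The works closest to ours are \citet{cesa1999} and \citet{bshouty2002}. From the first we take two ideas: deciding frequent points by majority while randomizing elsewhere, and combining up to three hypotheses with nearly disjoint mistakes (Lemma~\ref{lem:base}). From the second we take the heavy point whose two labels are made equally frequent. \citet{blanc2026nasty} compare the two models for efficient learners. They also study learners that discard contradictory pairs of examples, as ours does.

\smallskip
\noindent{\bf Randomized hypotheses.}
\citet{blanc2026} shows that the limit falls to $3\eta/2$ if the hypothesis may toss fresh coins at test time, and that such hypotheses can be rounded when no point is heavy. See \citet{klivans2026} for computational aspects. We keep the original requirement of a Boolean hypothesis and an arbitrary distribution. Heavy points, for which rounding does not concentrate, are the source of the square root.

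\smallskip
\noindent{\bf Reliable predictions and the star number.}
The certificate we use is that of \citet{balcan2022}, who prove that it is pointwise optimal. They do not study the sample size needed to approach error $2\eta$. The star number was introduced by \citet{hanneke2015}, who showed that it controls the mass of disagreement regions. \citet{hanneke2024} relates it to the VC dimension of closures of a class. We include short proofs of the two facts of this kind that we need.

\section{Formal Setup}
\noindent{\bf Setup.}
Let $\cX$ be a countable instance space and $\cH\subseteq\{0,1\}^{\cX}$. A clean sample $S$ consists of $n$ independent draws from an unknown distribution $\cD$ on $\cX$, labeled by an unknown $h^*\in\cH$. The error of $f:\cX\to\{0,1\}$ is $\err(f)=\Pr_{x\sim\cD}[f(x)\ne h^*(x)]$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

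\smallskip
\noindent{\bf Adversary.}
The adversary knows $S$, $\cD$, $h^*$ and the learner, but not the learner's coins. It replaces $M$ examples of its choice by arbitrary labeled examples, producing $S'$. Following \citet{bshouty2002}, the only restriction is on the marginal law of $M$, which must be stochastically dominated by $\mathrm{Bin}(n,\eta)$. Requiring exactly this law gives the same model, since an example may be replaced by itself.

\begin{definition}[Sample complexity]
We write $n_\cH(\eta,\Delta,\delta)$ for the least $n$ at which some randomized learner, given $S'$, outputs $f:\cX\to\{0,1\}$ with $\err(f)\le2\eta+\Delta$ with probability at least $1-\delta$, for every $\cD$, every $h^*\in\cH$ and every adversary.
\end{definition}

\begin{remark}\label{rem:mono}
Suppose a learner succeeds with $n_0$ examples. Given $n\ge n_0$ examples, run it on $n_0$ of them, chosen at random and in random order. The number of altered examples among these is dominated by $\mathrm{Bin}(n_0,\eta)$. So at every $n\ge n_0$ there is a successful learner that depends only on the multiset $S'$.
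\end{remark}

\begin{definition}[Disagreement region and star number]
For $H\subseteq\cH$, $\DIS(H)$ is the set of points on which two members of $H$ differ. A finite set of points is a {\bf star} with center $h_0\in\cH$ if for each of its points $x$, some $h\in\cH$ differs from $h_0$ at $x$ and at no other point of the set. The {\bf star number} is the supremum of the sizes of stars. It is at least the VC dimension.
\end{definition}

\begin{definition}[Piecewise classes and products]
For $1\le v\le s<\infty$, the class $\cH$ is {\bf $(p,v,s)$-piecewise} if $\cX$ has a partition into cells $\cX_1,\dots,\cX_p$ such that the restriction of $\cH$ to each cell has VC dimension at most $v$ and star number at most $s$. The {\bf $p$-fold product} of a class is defined on $p$ disjoint copies of its domain, and uses an arbitrary member of the class on each copy.
\end{definition}

\section{Hedging Learners for Nasty Adversaries}
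We first state the guarantee, then describe the learner and analyze it.

\begin{theorem}\label{thm:ub}
Let $\cH$ be $(p,v,s)$-piecewise, $0<\Delta\le\eta\le1/2$ and $0<\delta\le1/2$. Then
$$n_\cH(\eta,\Delta,\delta)=O\Big(\frac{v\sqrt{ps}\;\eta}{\Delta^2}\ln\frac1\eta\,\ln\frac1\delta+\frac{psv}{\Delta}\ln^2\frac{psv}{\Delta\delta}\Big).$$
\end{theorem}

The learner starts from a predictor that may abstain, and that loses less than one correct example for each wrong example in its data. The construction is a version of one by \citet{cesa1999}.

\begin{lemma}\label{lem:base}
For any finite labeled multiset there is a predictor $\phi$ with values in $\{0,1,\bot\}$ such that the following hold for every $h\in\cH$, where $b$ is the number of mistakes of $h$.
\begin{enumerate}[label=(\roman*)]\itemsep 0pt
\item Among the examples that $h$ labels correctly, the number that $\phi$ mislabels plus half the number on which it abstains is at most $0.94\,b$.
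\item $\phi$ is a pointwise function of at most three members of $\cH$, each with at most $2b$ mistakes. Wherever $\phi\ne\bot$, it agrees with one of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_1$ have the fewest mistakes, say $o\le b$. If $o=0$, take $\phi=h_1$. Otherwise call a hypothesis {\em near-optimal} if it has at most $1.15\,o$ mistakes. Extend $h_1$ greedily to a list of near-optimal hypotheses, any two of which share at most $0.3\,o$ mistakes. Stop when the list has three members or cannot be extended.

With three members, let $\phi$ be their majority. It makes at most $0.9\,o$ mistakes in total.

With one or two, let $\phi$ be their common value, or $\bot$ where they differ. The quantity in (i) is then the average, over the list, of the number of mistakes not shared with $h$. This is at most $1.075\,o$, which is below $0.94\,b$ if $h$ is not near-optimal. If $h$ is near-optimal, it shares more than $0.3\,o$ mistakes with some member of the list, so the average is at most $1.075\,o-0.15\,o\le0.94\,b$. Property (ii) holds by construction.
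\end{proof}

\noindent{\bf The learner.} For sufficiently large absolute constants $C_0$ and $C_1$, set
$$L=\ln\frac4\delta,\qquad\Lambda=C_0\ln\frac{np}{\delta},\qquad\kappa=v\sqrt{ps},\qquad
t=\sqrt{\frac{\kappa\eta n\ln(1/\eta)}{L}}+C_1\kappa\Lambda .$$
Set $A=1600\,\Lambda v$ and $B=t/\sqrt{ps}$, and define the non-increasing function
$$\rho(j)=\frac1{16}\min\Big\{1,\frac Aj\Big\}+\frac{B}{16t}\,\mathbf 1[j\le2B]\;\le\;\frac18,\qquad j\in\{0,1,\dots,\infty\}.$$
\begin{enumerate}\itemsep 0pt
\item Delete pairs $(x,0),(x,1)$ from $S'$ until none is left, and call the result $S''$. Let $\mis_c(h)$ be the number of examples of $S''$ in $\cX_c$ that $h$ mislabels.
\item On each cell, let $\phi$ be given by Lemma~\ref{lem:base} for the examples of $S''$ in that cell.
\item For $x\in\cX_c$, let $\ell(x)$ be the least $j$ with $x\in\DIS(\{h\in\cH:\mis_c(h)\le j\})$, or $\infty$ if there is none. Up to normalization and a shift by one, this is the certificate of \citet{balcan2022}.
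\item Call $x$ {\em forced} if it occurs more than $t/400$ times in $S''$, and let $f(x)$ be its label there. Treat all other points independently. If $\phi(x)=\bot$, let $f(x)$ be a fair coin. Otherwise let $f(x)$ be $\phi(x)$, flipped with probability $\rho(\ell(x))$.
\end{enumerate}
The coins are tossed once, so the output $f$ is a fixed Boolean function.

We measure mass in numbers of examples. Let $a_x=n\cD(x)$, and let $\hat a_x$ be the number of copies of $x$ in the clean sample $S$. For any weights $u_x$ write $u(F)=\sum_{x\in F}u_x$, and put $\dev(F)=a(F)-\hat a(F)$. The {\em basic sets} of cell $c$ are $D_h=\{x\in\cX_c:h(x)\ne h^*(x)\}$ for $h\in\cH$. Let $\cG_c$ consist of the Boolean combinations, within $\cX_c$, of three basic sets. Let $\cV_c$ consist of all unions of basic sets. The next lemma is proved in Appendix~\ref{app} from standard bounds.

\begin{lemma}\label{lem:uc}
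With probability at least $1-\delta/2$ over $S$, the following hold for all cells $c$, all $G\in\cG_c$, $V\in\cV_c$, finite $Z\subseteq\cX_c$, and $x\in\cX$.
\begin{enumerate}[label=(U\arabic*)]\itemsep 0pt
\item $\dev(G\setminus Z)\le\sqrt{\Lambda(v+|Z|)\,a(G\setminus Z)}$.
\item $a((V\cap G)\setminus Z)\le2\hat a((V\cap G)\setminus Z)+\Lambda(s+|Z|)$.
\item $a_x\le2\hat a_x+\Lambda$.
\item Let $F$ be the union of $z$ points and of one member of $\cG_c$ from each of $k$ cells. If $\hat a(F)\le16\eta n$, then $\dev(F)\le C(\sqrt{\eta nW}+W)$, where $W=(vk+z)\ln(1/\eta)+L$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
At the stated sample size, $\eta n\ge L$. By Bernstein's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:M}
M\le\eta n+\sqrt{2\eta nL}+L\le4\eta n .
\end{equation}
Fix $S$ and $S'$ satisfying \eqref{eq:M} and Lemma~\ref{lem:uc}. Only the learner's coins remain random.

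\smallskip
\noindent{\em The adversary's budget.}
Let $g_x$ and $b_x$ be the numbers of correctly and wrongly labeled copies of $x$ in $S''$. One of them is zero. Let $r_x=\max\{\hat a_x-g_x,0\}$, so that $\hat a_x\le r_x+g_x$. Each removal or insertion at $x$ lowers $g_x-b_x$ by at most one from its initial value $\hat a_x$, and cancellation leaves it unchanged. So $r_x+b_x$ is at most the number of removals and insertions at $x$, and
\begin{equation}\label{eq:budget}
r(\cX)+b(\cX)\le2M .
\end{equation}

\smallskip
\noindent{\em The learner's coins.}
Let $\pi_x=\Pr[f(x)\ne h^*(x)]$ and $\psi_x=t\ln(1-\pi_x+\pi_xe^{a_x/t})$. By independence, $\E\,e^{n\,\err(f)/t}=e^{\psi(\cX)/t}$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:coins}
n\,\err(f)\le\psi(\cX)+tL .
\end{equation}
We use two estimates:
\begin{equation}\label{eq:psi}
\psi_x\le a_x-\tfrac12(1-\pi_x)\min\{a_x,t\},\qquad\text{and}\qquad \psi_x\le1.02\,\pi_xa_x\ \text{ if }a_x\le t/50 .
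\end{equation}
The first follows from $\psi_x=a_x+t\ln\big(1-(1-\pi_x)(1-e^{-a_x/t})\big)$ and $1-e^{-u}\ge\frac12\min\{u,1\}$. The second follows from $\psi_x\le t\pi_x(e^{a_x/t}-1)$.

\smallskip
\noindent{\em One cell.}
Fix a cell $c$ and write $b=b(\cX_c)=\mis_c(h^*)$. Split the cell into the sets $E$, $U$ and $R$ on which $\phi$ is wrong, abstains, and is right. All three belong to $\cG_c$. Let $Z'$ be the forced points of the cell whose label in $S''$ is wrong. Let $Z''$ be the unforced points of $U\cup R$ with $a_x>t/50$, and put $Z=Z'\cup Z''$.

Every $x\in E$ has $\ell(x)\le2b$, because $h^*$ and a hypothesis from Lemma~\ref{lem:base}(ii) disagree there. Forced points outside $Z'$ have $\pi_x=0$, and points of $Z''$ have $\pi_x\le1/2$. So \eqref{eq:psi} and the subadditivity of $\min\{\cdot,t\}$ give
\begin{equation}\label{eq:split}
\psi(\cX_c)\le a(E\cup Z)-\Gamma-\frac{t|Z''|}{200}+0.51\,a(U\setminus Z)+2\sum_{x\in R\setminus Z}\rho(\ell(x))\,a_x ,
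\end{equation}
where
$$\Gamma=\tfrac12\,\rho(2b)\min\{a(E\setminus Z),t\}$$
is the gain from flipping wrong predictions.

We bound the three positive terms of \eqref{eq:split}. Since $g_x=0$ on $Z'$ and $g_x\le t/400$ on $Z''$,
\begin{equation}\label{eq:E}
a(E\cup Z)\le\dev(Z)+\dev(E\setminus Z)+r(E\cup Z)+g(E)+t|Z''|/400 .
\end{equation}
By (U1) and $\sqrt{uw}\le u/52+13w$,
\begin{equation}\label{eq:U}
0.51\,a(U\setminus Z)\le r(U\setminus Z)+0.52\,g(U)+7\Lambda(v+|Z|).
\end{equation}

The last term is the cost of flipping right predictions. Let $V_j\in\cV_c$ be the union of the sets $D_h$ with $\mis_c(h)\le j$. It contains every point of the cell with $\ell(x)\le j$. Take a minimal subfamily of these sets that covers the finitely many $x\in V_j$ with $g_x>0$. Each member has a point that lies in no other member, and these points form a star with center $h^*$. So there are at most $s$ members. Each has $g(D_h)\le j$, and hence $g(V_j)\le sj$.

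A finite $\ell(x)$ is at most $n$, so we can write $\rho(\ell(x))=\sum_{j=0}^nw_j\mathbf 1[\ell(x)\le j]$ with $w_j\ge0$. These weights satisfy $\sum_jw_j=\rho(0)\le1/8$ and
$$\sum_jjw_j=\sum_{j=1}^n\rho(j)\le\frac{A(1+\ln n)}{16}+\frac{B^2}{8t}.$$
Using (U2) and $sB^2/t=t/p$, we get
\begin{align}
2\sum_{x\in R\setminus Z}\rho(\ell(x))\,a_x&\le2\sum_jw_j\big(2r(R\setminus Z)+2sj+\Lambda(s+|Z|)\big)\notag\\
&\le r(R\setminus Z)+\Lambda|Z|+t/p+Csv\Lambda^2 .\label{eq:R}
\end{align}

Lemma~\ref{lem:base}(i) gives $g(E)+0.52\,g(U)\le0.98\,b$. Also $b/100\ge t|Z'|/40000$. Substituting \eqref{eq:E}--\eqref{eq:R} into \eqref{eq:split},
\begin{align}
\psi(\cX_c)\le{}&r(\cX_c)+b+\dev(Z)+\Big[\dev(E\setminus Z)-\frac b{100}-\Gamma\Big]\notag\\
&-\Big(\frac t{40000}-8\Lambda\Big)|Z|+\frac tp+Csv\Lambda^2 .\label{eq:cell}
\end{align}

\smallskip
\noindent{\em Using the certificate.}
In the bracket, either $b$ is large or the certificates on $E$ are weak and $\Gamma$ is large. Write $u=a(E\setminus Z)$. Call the cell {\em light} if $u\le t$, and {\em heavy} otherwise.

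In a light cell, (U1) gives $\dev(E\setminus Z)\le\sqrt{\Lambda vu}+\sqrt{\Lambda t}\,|Z|$. If $2b\le A$, then $\Gamma\ge u/32\ge\sqrt{\Lambda vu}-8\Lambda v$. If $2b>A$, then
$$\frac b{100}+\Gamma\ge\frac b{100}+\frac{Au}{64b}\ge\frac{\sqrt{Au}}{40}=\sqrt{\Lambda vu}.$$
In both cases the bracket is at most $8\Lambda v+\sqrt{\Lambda t}\,|Z|$.

In a heavy cell, either $b>B$, or $\rho(2b)\ge B/(16t)$ and so $\Gamma\ge B/32$. In both cases the bracket is at most $\dev(E\setminus Z)-B/100$.

\smallskip
\noindent{\em Summing over cells.}
Suppose there are $k$ heavy cells, and the sets $Z$ have $z$ points in total. Let $F$ be the union of all the sets $Z$ and of the sets $E$ of the heavy cells. Put $J=vk+z$ and $\theta=B/(10^5v)=t/(10^5\kappa)$. For $C_1$ large, $t/40000-8\Lambda-\sqrt{\Lambda t}\ge t/10^5\ge\theta$. Summing \eqref{eq:cell} and using \eqref{eq:budget},
\begin{equation}\label{eq:sum}
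\psi(\cX)\le2M+\dev(F)-\theta J+t+Cpsv\Lambda^2 .
\end{equation}

For $x\in Z''$, (U3) gives $\hat a_x\ge t/200\ge2g_x$, so $g_x\le r_x$. Since $g(E)\le b$ in each cell, $\hat a(F)\le2r(\cX)+b(\cX)\le4M\le16\eta n$. Thus (U4) applies. We have $\ln(1/\eta)\le\ln n\le\Lambda$, so for $C_1$ large its term $CJ\ln(1/\eta)$ is at most $\theta J/2$. Moreover,
$$C\sqrt{\eta nJ\ln(1/\eta)}\le\frac{\theta J}2+\frac{C^2\eta n\ln(1/\eta)}{2\theta}.$$
Therefore $\dev(F)-\theta J\le C\big(\kappa\eta n\ln(1/\eta)/t+\sqrt{\eta nL}+L\big)$. Combining this with \eqref{eq:M}, \eqref{eq:coins}, \eqref{eq:sum} and the value of $t$, with probability at least $1-\delta$,
$$\err(f)\le2\eta+C\sqrt{\frac{\kappa\eta\ln(1/\eta)\,L}{n}}+\frac{Cpsv\Lambda^2}{n}.$$
The right side is at most $2\eta+\Delta$ at the stated sample size.
\end{proof}

\begin{remark}[Empirical risk minimization]\label{rem:erm}
A hypothesis with the fewest mistakes on $S'$ makes at most $M$ of them, and so at most $2M$ on $S$. By \eqref{eq:M} and Lemma~\ref{lem:lls}, every class of VC dimension $d$ therefore has $n_\cH(\eta,\Delta,\delta)=O\big(\eta(d\ln\frac1\eta+\ln\frac1\delta)/\Delta^2\big)$. This is the standard bound mentioned in the introduction.
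\end{remark}

\section{Lower Bounds for Every Class}
We now turn to lower bounds. They hold whenever the class can hide one exceptional point in each of many rows.

\begin{definition}[Grid]
The class $\cH$ contains a {\bf $(q,w)$-grid} if there are distinct points $x^\circ$, $x^\bullet$ and $x_{ij}$ ($i\le q$, $j\le w$), and a {\em default} label for each point other than $x^\circ$, with the following property. For every $y\in\{0,1\}$ and every choice of one {\em marked} point in each row $i$, some $h\in\cH$ labels $x^\circ$ by $y$, gives the marked points their non-default labels, and gives all remaining points their default labels.
\end{definition}

\begin{theorem}\label{thm:lb}
Let $\eta\le1/C$ and $\Delta\le\eta/C$. If $\cH$ contains a $(q,w)$-grid with $q\ge C$ and $w\ge C\min\{q,\eta/\Delta\}$, then
$$n_\cH(\eta,\Delta,1/5)\ge\frac{q\,\eta}{C\Delta^2}.$$
\end{theorem}

We build two worlds that give the learner the same view. In the first, some apparently rare points are heavy and mislabeled, so the learner must flip many rare points in order to find one. In the second, these points really are rare, and flipping that many is too costly.

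\begin{proof}
Let $k=\lfloor q/2\rfloor$. After discarding rows and columns, we may assume that the rows come in pairs $(i,1),(i,2)$ for $i\le k$, and that $w=\lceil10^5\min\{k,\eta/\Delta\}\rceil$. Put
$$n=\Big\lfloor\frac{k\eta}{10^4\Delta^2}\Big\rfloor,\qquad\alpha=\frac\eta{2k},\qquad\mu=2\alpha n .$$
For $C$ large,
\begin{equation}\label{eq:par}
\Delta n\ge k\ge2,\qquad\mu\ge1,\qquad10^4(\Delta n)^2\le k^2\mu\le2\cdot10^4(\Delta n)^2 .
\end{equation}
By Remark~\ref{rem:mono}, it suffices to defeat every learner that sees a multiset of $n$ examples.

\smallskip
\noindent{\em The two worlds.}
In both worlds, the label $y$ and the marked points are independent and uniform, and they determine the target. Each pair $i$ will have a {\em surviving} row $(i,\sigma_i)$. We call the other row {\em erased}. To draw an example, we draw a category and map it to a point as in the table. Write $m_{i1},m_{i2}$ for the marked points of pair $i$.
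\begin{center}
\begin{tabular}{llll}
\toprule
Category & Probability & World I & World II\\
\midrule
a point $x$ in a row & $\Delta/k$ each & $x$ & $x$\\
$i1$ & $\alpha$ & $m_{i1}$ & $m_{i\sigma_i}$\\
$i2$ & $\alpha$ & $m_{i2}$ & $x^\circ$\\
$i3$ & $10^4\Delta/k$ & $x^\circ$ & $m_{i\sigma_i}$\\
$\circ$ & $3\eta/2+4\Delta-10^4\Delta$ & $x^\circ$ & $x^\circ$\\
$\bullet$ & the rest & $x^\bullet$ & $x^\bullet$\\
\bottomrule
\end{tabular}
\end{center}
The first five lines have total probability $2w\Delta+5\eta/2+4\Delta\le1$. We call examples from the first line {\em rare}, and write $N_{i1},N_{i2},N_{i3},N_\circ$ for the category counts. The adversary may be assumed to know the categories, since it can draw them from their conditional law given $S$.

In World II, the $\sigma_i$ are independent fair coins tossed before sampling. In World I, the distribution does not involve $\sigma$. There the adversary chooses $\sigma_i$ after sampling, as the index of the larger of $N_{i1}$ and $N_{i2}$, and breaks ties at random.

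\smallskip
\noindent{\em The view.}
Let $T=N_\circ+\sum_i(N_{i3}+\min\{N_{i1},N_{i2}\})$. In both worlds the adversary aims to produce the multiset of size $n$ that consists of:
\begin{itemize}[leftmargin=*]\itemsep 0pt
\item the examples at $x^\bullet$ and the rare examples in surviving rows, unchanged;
\item the rare examples in erased rows, all given their default labels;
\item $\max\{N_{i1},N_{i2}\}$ further correctly labeled copies of $m_{i\sigma_i}$, for each $i$;
\item $\lfloor T/2\rfloor$ copies of $(x^\circ,0)$ and $\lceil T/2\rceil$ copies of $(x^\circ,1)$.
\end{itemize}
Call this multiset the {\em view}. By symmetry, in World I the vector $\sigma$ is uniform and independent of the target, the unordered pairs $\{N_{i1},N_{i2}\}$ and the other counts. So the view, $\sigma$ and the target have the same joint law in both worlds. Given the view and $\sigma$, the label $y$ and the marked points of the erased rows are still independent and uniform.

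\smallskip
\noindent{\em The view is affordable.}
The number of replacements needed equals the number of examples of the view that are missing from $S$, counted with multiplicity. If $N_\circ\ge T/2+1$, no correctly labeled copy of $x^\circ$ is missing. In either world the number needed is then at most
$$I=T/2+1+N^*+D,\qquad D=\sum_i(N_{i2}-N_{i1}-N_{i3})_+ ,$$
where $N^*$ counts the rare examples at marked points. The term $D$ covers the missing copies of the points $m_{i\sigma_i}$ in World II. We bound $I$ for each fixed target. Note that $\E N^*=2\Delta n$.

The variable $Y=N_{i1}-N_{i2}$ has $\E Y^2=\mu$ and $\E Y^4\le\mu+3\mu^2\le4\mu^2$. By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt\mu/2$. So $\E\min\{N_{i1},N_{i2}\}\le\alpha n-\sqrt\mu/4$, and by \eqref{eq:par},
$$\E T\le(2\eta+4\Delta)n-k\sqrt\mu/4\le(2\eta-21\Delta)n .$$
The variable $N_{i2}-N_{i1}-N_{i3}$ has mean $-\nu$, where $\nu=10^4\Delta n/k$, and variance at most $\mu+\nu$. Since $u_+\le(u+\nu)^2/(4\nu)$ for all real $u$,
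$$\E D\le\frac{k(\mu+\nu)}{4\nu}\le\frac{\Delta n}2+\frac k4 .$$
Hence $\E I\le(\eta-7\Delta)n$. Also $\E[N_\circ-T/2-1]\ge\eta n/3$.

Resampling the category of one example changes $I$ and $N_\circ-T/2$ by $O(1)$. It changes neither unless the old or new category is one of $i1,i2,i3,\circ$ or a marked point, which has probability $O(\eta)$. By the Efron--Stein inequality, both have variance $O(\eta n)$.

The adversary draws an independent budget from $\mathrm{Bin}(n,\eta)$. It produces the view if the budget suffices, and otherwise leaves $S$ alone. By Chebyshev's inequality, it fails to produce the view with probability
$$O\Big(\frac{\eta n}{(\Delta n)^2}+\frac1{\eta n}\Big)=O(1/k),$$
which is at most $0.01$ for $C$ large.

\smallskip
\noindent{\em The learner fails in one world.}
Let $f$ be the learner's output on the view. Let $K$ be the number of points in erased rows to which $f$ gives the non-default label. The law of $K$ is the same in both worlds. The event $f(x^\circ)\ne y$ has probability $1/2$ and is independent of $f$, $\sigma$ and the marked points.

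Suppose $\Pr[K>10^4k]\ge1/2$, and consider World II. There $x^\circ$ has mass $2\eta+4\Delta-10^4\Delta$, and $f$ errs on at least $K-k$ unmarked points of mass $\Delta/k$ each. If $K>10^4k$ and $f(x^\circ)\ne y$, then $\err(f)\ge2\eta+3\Delta$. So the learner fails with probability at least $1/4-0.01$.

Otherwise $\Pr[K\le10^4k]\ge1/2$, and we consider World I. Let $H$ be the number of marked points in erased rows that $f$ labels correctly. Given the view, $\sigma$ and $f$, its mean is $K/w$. Since $H$ is a nonnegative integer, when $K\le10^4k$ the conditional probability that $H\alpha>\Delta$ is at most
$$\min\Big\{1,\frac\alpha\Delta\Big\}\frac Kw\le\frac{10^4\min\{k,\eta/\Delta\}}{w}\le0.1 .$$
If $H\alpha\le\Delta$ and $f(x^\circ)\ne y$, then
$$\err(f)\ge3\eta/2+4\Delta+(k-H)\alpha\ge2\eta+3\Delta .$$
So the learner fails with probability at least $0.9/4-0.01$.

In both cases the failure probability exceeds $1/5$. By averaging, it does so for some fixed target and distribution.
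\end{proof}

To state the consequences, define
$$\Phi(Q,N)=\min\Big\{\frac{Q\,\eta}{\Delta^2},\ \frac{\sqrt N\,\eta}{\Delta^2}+\frac N\Delta\Big\}.$$

\begin{corollary}\label{cor:lb}
Let $\eta\le1/C$, $\Delta\le\eta/C$ and $Q,N\ge C$, where $N$ may be infinite. If $\cH$ contains a $(q,w)$-grid whenever $q\le Q$ and $qw\le N$, then $n_\cH(\eta,\Delta,1/5)=\Omega(\Phi(Q,N))$. In particular, every class of VC dimension $d\ge C$ satisfies
$$n_\cH(\eta,\Delta,1/5)=\Omega\Big(\frac{\sqrt d\,\eta}{\Delta^2}+\frac d\Delta\Big).$$
\end{corollary}
\begin{proof}
Let $C_2$ be the constant of Theorem~\ref{thm:lb}. Take
$$q=\Big\lfloor\min\Big\{Q,\ \frac{\max\{\sqrt N,N\Delta/\eta\}}{2C_2}\Big\}\Big\rfloor,\qquad w=\lceil C_2\min\{q,\eta/\Delta\}\rceil .$$
Then $qw\le2C_2\,q\min\{q,\eta/\Delta\}\le N$, and $q\ge C_2$ when $Q$ and $N$ are large. Theorem~\ref{thm:lb} gives the first claim. A shattered set of size $d$ contains a $(q,w)$-grid whenever $qw\le d-2$, which gives the second.
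\end{proof}

\section{Nearly Matching Bounds}
We now identify classes on which the upper and lower bounds meet. In this section $\tilde O$ and $\tilde\Theta$ hide a factor $\ln(1/\eta)$ on terms of order $\Delta^{-2}$, and a squared logarithm of the parameters on terms of order $\Delta^{-1}$.

\begin{theorem}\label{thm:tight}
Let $\eta\le1/C$, $\Delta\le\eta/C$ and $d,p\ge C$. Write $n_\cH=n_\cH(\eta,\Delta,1/5)$.
\begin{enumerate}[label=(\alph*)]\itemsep 0pt
\item If $\cH$ is the class of monotone Boolean functions on a countable poset of width $d$, then $n_\cH=\tilde\Theta(\sqrt d\,\eta/\Delta^2+d/\Delta)$. This includes the class of all subsets of $d$ points.
\item If $\cH$ is the class of unions of at most $d$ intervals of $\{1,\dots,N\}$, with $N\ge d$, then $n_\cH=\tilde\Theta(\Phi(d,N))$.
\item If $\cH$ is the $p$-fold product of a class with VC dimension $v\ge1$ and star number $s\le\infty$, then $n_\cH=\Omega(\Phi(p,ps))$ and $n_\cH=\tilde O(v\,\Phi(p,ps))$.
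\end{enumerate}
\end{theorem}
\begin{proof}
(a) The shattered sets are the antichains, so the VC dimension is $d$ and Corollary~\ref{cor:lb} gives the lower bound. A poset of finite width $d$ can be partitioned into $d$ chains \citep{dilworth1950}. On a chain, monotone functions have VC dimension one, and a star contains at most one point with each label of its center. So the class is $(d,1,2)$-piecewise, and Theorem~\ref{thm:ub} applies.

(b) The class contains every set of at most $d$ points. With default label $0$, it therefore contains a $(q,w)$-grid whenever $q\le d-1$ and $qw\le N-2$. For the upper bound, its VC dimension is at most $2d$, and singleton cells make it $(N,1,1)$-piecewise. Use the better of Remark~\ref{rem:erm} and Theorem~\ref{thm:ub}.

(c) Stars in different copies of the domain combine into one star. So a row of $w$ points can be built from $\max\{1,\lceil w/s\rceil\}\le1+w/s$ copies, with the centers supplying the default labels. Use separate copies for different rows, and two more for $x^\circ$ and $x^\bullet$. This gives a $(q,w)$-grid whenever $q\le(p-2)/2$ and $qw\le s(p-2)/2$. For the upper bound, the product has VC dimension $pv$, and it is $(p,v,s)$-piecewise when $s<\infty$. Again use the better of Remark~\ref{rem:erm} and Theorem~\ref{thm:ub}.
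\end{proof}

\begin{remark}[A dichotomy for products]
Fix a small $\eta$ and a nontrivial VC class, and let $\Delta\to0$. By part (c), the coefficient of $\Delta^{-2}$ for its $p$-fold product grows as $\Theta(\sqrt p)$ if the star number is finite, and as $\Theta(p)$ if it is infinite. Thresholds on the rationals are of the first kind, and intervals are of the second.
\end{remark}

\section{Discussion}
The best lower bound that holds for every class of VC dimension $d$ is $\sqrt d\,\eta/\Delta^2+d/\Delta$, up to logarithmic factors. Together with \citet{cesa1999}, this shows that approaching the nasty-noise limit takes polynomially more data than approaching the malicious-noise limit, already for all subsets of $d$ points. The upper bound also shows that certificates designed for targeted attacks can reduce the sample complexity of learning under untargeted ones.

Three gaps remain. The leading terms of our bounds differ by a factor $\ln(1/\eta)$. We have not determined the dependence on $\delta$. Finally, for an arbitrary class we only place the coefficient of $\eta/\Delta^2$ between the orders $\sqrt d$ and $d$, both of which occur. It would be interesting to find a combinatorial parameter that determines it for every class, as the star number does for products.

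\begin{thebibliography}{99}\itemsep 0pt
\bibitem[Anthony and Shawe-Taylor(1993)]{anthony1993}
M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. {\em Discrete Applied Mathematics}, 47(3):207--217, 1993.

\bibitem[Balcan et~al.(2022)]{balcan2022}
M.-F. Balcan, A.~Blum, S.~Hanneke, and D.~Sharma. Robustly-reliable learners under poisoning attacks. In {\em COLT}, 2022. arXiv:2203.04160.

\bibitem[Blanc(2026)]{blanc2026}
G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

\bibitem[Blanc et~al.(2026)]{blanc2026nasty}
G.~Blanc, Y.~Huang, T.~Malkin, and R.~A. Servedio. Is nasty noise actually harder than malicious noise? In {\em SODA}, 2026. arXiv:2511.09763.

\bibitem[Bshouty et~al.(2002)]{bshouty2002}
N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. {\em Theoretical Computer Science}, 288(2):255--275, 2002.

\bibitem[Cesa-Bianchi et~al.(1999)]{cesa1999}
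N.~Cesa-Bianchi, E.~Dichterman, P.~Fischer, E.~Shamir, and H.~U. Simon. Sample-efficient strategies for learning in the presence of noise. {\em Journal of the ACM}, 46(5):684--719, 1999.

\bibitem[Dilworth(1950)]{dilworth1950}
R.~P. Dilworth. A decomposition theorem for partially ordered sets. {\em Annals of Mathematics}, 51(1):161--166, 1950.

\bibitem[Hanneke(2024)]{hanneke2024}
S.~Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In {\em COLT}, 2024.

\bibitem[Hanneke and Yang(2015)]{hanneke2015}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. {\em Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[Kearns and Li(1993)]{kearns1993}
M.~Kearns and M.~Li. Learning in the presence of malicious errors. {\em SIAM Journal on Computing}, 22(4):807--837, 1993.

\bibitem[Klivans et~al.(2026)]{klivans2026}
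A.~R. Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

\bibitem[Li et~al.(2001)]{li2001}
Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. {\em Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem[Valiant(1985)]{valiant1985}
L.~G. Valiant. Learning disjunctions of conjunctions. In {\em IJCAI}, 1985.
\end{thebibliography}

\appendix
\section{Supporting results on uniform convergence}\label{app}
We use two published bounds for a fixed family of sets, stated in our units.

\smallskip
\noindent{\bf Relative deviations} \citep{anthony1993}. If the family has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-\delta'$, every member satisfies $\dev(F)\le2\sqrt{a(F)\ln(4\Pi/\delta')}$.

\smallskip
\noindent{\bf Relative approximations} \citep{li2001}. There is an absolute constant $C_3$ with the following property. Suppose the family has VC dimension at most $d$, that $\gamma,\nu,\delta'\in(0,1/2]$, and that $n\ge C_3(d\ln\frac1\nu+\ln\frac1{\delta'})/(\gamma^2\nu)$. Then with probability at least $1-\delta'$, every member satisfies $|\dev(F)|\le\gamma(\nu n+a(F)+\hat a(F))$.

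\begin{lemma}\label{lem:lls}
Let $\eta,\delta'\le1/2$ and $W=d\ln\frac1\eta+\ln\frac1{\delta'}$. For a family of VC dimension at most $d$, with probability at least $1-\delta'$, every member with $\hat a(F)\le16\eta n$ satisfies $\dev(F)\le C(\sqrt{\eta nW}+W)$.
\end{lemma}
\begin{proof}
For $\gamma\le1/2$, the relative approximation bound implies $\dev(F)\le2\gamma(\nu n+2\hat a(F))$. If $4C_3W\le\eta n$, apply it with $\nu=\eta$ and $\gamma=\sqrt{C_3W/(\eta n)}$. Otherwise let $\nu=4C_3W/n>\eta$. If $\nu\le1/2$, apply it with $\gamma=1/2$. If $\nu>1/2$, then $\dev(F)\le n\le8C_3W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
The basic sets of a cell have VC dimension at most $v$. By Sauer's lemma, $\cG_c$ has VC dimension $O(v)$ and at most $256(2n+1)^{3v}$ traces on $2n$ points. If $\cV_c$ shatters a set, then each of its singletons is the trace of a union of basic sets, and hence of a single basic set. The shattered set is then a star with center $h^*$. So $\cV_c$ has VC dimension at most $s$.

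Removing up to $z$ arbitrary points from the members of a family multiplies the number of traces by at most $(2n+1)^z$. For each cell and each $z\ge0$, apply the relative deviation bound to the families in (U1) and (U2), with $\delta'=2^{-z}\delta/(24p)$. Apply it also to the singletons, with $\delta'=\delta/12$. For $C_0$ large this gives (U1). Since $\dev(F)\le\sqrt{u\,a(F)}$ implies $a(F)\le2\hat a(F)+u$, it also gives (U2) and (U3). The total failure probability is at most $\delta/4$.

For (U4), fix an integer $J\ge0$. Consider the unions of one member of $\cG_c$ from each of at most $J/v$ cells. A set shattered by this family is contained in one of its members, so it meets at most $J/v$ cells, and it has $O(v)$ points in each. The family therefore has VC dimension $O(J)$. Adding up to $J$ arbitrary points to its members keeps the dimension $O(J)$. Apply Lemma~\ref{lem:lls} with $\delta'=2^{-J}\delta/8$ and take a union bound over $J$. This fails with probability at most $\delta/4$.
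\end{proof}

\end{document}
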